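# NONLINEAR APPROXIMATION OF RANDOM IMAGES WITH OCCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dead leaves model, an image is formed by opaque objects that hide one another. We assume that the number of objects of size larger than $r$ grows like $r^{-D}$, $0<D<2$, and we ask which orthonormal basis gives the fastest decay of the mean square error when the $N$ largest coordinates are kept. For circular objects we determine the best exponent for every $D$. It equals $2$ for $D\le1/3$, $(3-D)/(1+D)$ for $1/3\le D\le1$, and $(2-D)/D$ for $D\ge1$. In the middle range it is attained by a basis whose anisotropy lies strictly between that of wavelets and that of curvelets. For $D>1$, the range indicated by measurements on photographs, the objects may have general convex shapes of bounded eccentricity. We show that Haar thresholding is then optimal, up to a constant, among all bases and all codes. For $D\ge3/2$, the coefficient tail in a band-limited curvelet frame decays no faster than the error of linear approximation.

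**Key words.** nonlinear approximation, dead leaves model, image compression, wavelet bases, curvelets, uncertainty principle

**AMS subject classifications.** 41A46, 42C40, 60D05, 94A34

## 1. Introduction

Let $f$ be a random function in $L^2$ and let $\Phi=\{\varphi_n\}$ be an orthonormal basis. If we keep the $N$ largest coordinates of $f$, the mean square error is

$$\varepsilon_\Phi(N)=E\Big(\min_{|S|\le N}\sum_{n\notin S}|\langle f,\varphi_n\rangle|^2\Big).\tag{1.1}$$

We call $\liminf_{N\to\infty}\log(1/\varepsilon_\Phi(N))/\log N$ the *exponent* of $\Phi$. In linear approximation, the best basis is that of Karhunen and Loève. The problem considered here is to find the best basis for (1.1) when $f$ is a statistical model of images.

Cohen and d'Ales (1997) studied this question in one dimension, for processes that are stationary between the points of a Poisson set. They showed that wavelets outperform both the trigonometric system and all linear methods. Two issues were left open. The first is the passage to two dimensions, where the discontinuities lie on curves. The second comes from their experiments. On rows of real images the linear error behaves like $N^{-\alpha}$ with $\alpha\approx0.5$, and nonlinear wavelet approximation has a slightly steeper slope than the other methods. Their model predicts no difference of slopes when $\alpha<1$.

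Two separate descriptions of images have since been developed. Approximation theory has concentrated on functions with finitely many smooth edges. For these, wavelets have exponent 1 and the curvelets of Candès and Donoho (2004) have exponent 2. Frames with other degrees of anisotropy were studied by Kutyniok, Lemvig, and Lim (2012), Grohs, Keiper, Kutyniok, and Schäfer (2016), and Schäfer (2016).

Image statistics has led instead to the dead leaves model of Matheron (1968), with a power law for the sizes of the objects; see Ruderman (1997), Alvarez, Gousseau, and Morel (1999), and Lee, Mumford, and Huang (2001). Its Besov regularity was determined by Gousseau and Roueff (2007). Such regularity gives upper bounds for the wavelet error, but it does not tell whether another basis would do better.

We answer this question. Suppose that the objects are discs and that about $r^{-D}$ of them have radius larger than $r$. Then the largest exponent of an orthonormal basis is

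$$\gamma(D)=\begin{cases}2,&0<D\le1/3,\\[2pt] \dfrac{3-D}{1+D},&1/3\le D\le1,\\[6pt] \dfrac{2-D}{D},&1\le D<2.\end{cases}\tag{1.2}$$

Our upper bounds have the form $CN^{-\gamma(D)}$, with logarithmic factors only at $D=1/3$ and $D=1$. The lower bounds $cN^{-\gamma(D)}$ hold for every $N$ in the first and last ranges, and for infinitely many $N$ in the middle range.

For $D>1$ we allow convex objects of bounded eccentricity, and we prove more.

- An elementary Haar coder attains the order of the least distortion achievable by any code of the same length.
- Nonlinear Fourier approximation has the same order as the best linear approximation.
- Band-limited curvelet and shearlet frames have a strictly smaller exponent than the Haar basis. For $D\ge3/2$ it is at most the linear exponent.

The lower bounds apply to every frame, that is, to every system with

$$\beta_-\|v\|^2\le\sum_n|\langle v,\varphi_n\rangle|^2\le\beta_+\|v\|^2,\qquad 0<\beta_-\le\beta_+<\infty.$$

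For a redundant frame, (1.1) is the tail of the sequence of coefficients, and our statements concern this tail. Applied to the dual of a Riesz basis, they give lower bounds for the best $N$-term error in that basis.

The paper is organized as follows. The model is defined in section 2, and linear approximation is treated in section 3. Section 4 compares wavelets with other systems, and section 5 deals with coding. In section 6 we show that no frame represents both long edges and small objects too sparsely, which gives the lower bounds for $D<1$. The matching bases are constructed in section 7. We return to real images in section 8.

Constants $c,C>0$ may depend on the model and on the frame, but never on $N$ or on a scale. We write $x\asymp y$ when $cy\le x\le Cy$.

## 2. Dead leaves processes

We work on the torus $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. A *leaf* is a set $z+\rho K$ together with a depth $t>0$ and a grey level $g$. The leaves form a Poisson process of intensity

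$$dz\;\rho^{-1-D}\mathbf 1_{(0,1/8]}(\rho)\,d\rho\;Q(dK)\;dt\;\mu(dg),\qquad 0<D<2.\tag{2.1}$$

Here $Q$ is any probability law on compact convex sets with $B(0,1/2)\subset K\subset B(0,1)$, and $\mu$ is any probability law on $[-1,1]$ with variance $\sigma^2>0$. We speak of *discs* when $K=B(0,1)$ almost surely.

The depths of the leaves that contain a given point form a Poisson process of finite rate

$$m_0=E|K|\int_0^{1/8}\rho^{1-D}\,d\rho.$$

We define $f(x)$ as the grey level of the leaf of smallest depth that contains $x$. This is a stationary process with $|f|\le1$. Given the geometry, its values on the visible parts of different leaves are independent, as in the piecewise constant case of Cohen and d'Ales (1997).

A leaf is of *class* $j\ge3$ if $2^{-j-1}<\rho\le2^{-j}$. Let $T$ be the first depth at which the leaves of class 3 cover the torus. Deeper leaves are invisible. Dividing the torus into finitely many small squares, we see that $P(T>t)\le Ce^{-ct}$.

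Let $n_j$ be the number of leaves of class $j$ and depth at most $T$, and set

$$Z=\sup_j2^{-jD}n_j.$$

For discs, let $X$ be the number of pairs of leaves of depth at most $T$ whose boundary circles meet.

**LEMMA 1.** *All moments of $Z$ are finite. For discs with $D<1$, all moments of $X$ are finite.*

*Proof.* Define $n_j(t)$, $Z(t)$, and $X(t)$ with a deterministic depth $t\ge1$ in place of $T$. By the Schwarz inequality,

$$E(Z^m)\le\sum_{k\ge1}\big(E\,Z(k)^{2m}\big)^{1/2}P(T>k-1)^{1/2},$$

and likewise for $X$. It therefore suffices to bound the moments of $Z(t)$ and $X(t)$ by polynomials in $t$.

The variable $n_j(t)$ is Poisson with mean at most $Ct2^{jD}$. Hence

$$P\big(n_j(t)>x2^{jD}\big)\le\exp\big(2^{jD}(Ct-x)\big).$$

Summing on $j$ gives $E\,Z(t)^m\le C_mt^m$.

A circle of radius $\rho'$ meets a fixed circle of radius $\rho$ when its center lies in a set of area $4\pi\rho\rho'$. For $D<1$, the leaves of depth at most $t$ whose circles meet the fixed one thus have total intensity at most $Ct\rho$.

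By the multivariate Mecke formula (Last and Penrose (2017)), $E\,X(t)^m$ is a finite sum indexed by graphs with at most $2m$ vertices, none of them isolated. Each term is the measure of the configurations in which adjacent circles meet. Keep a rooted spanning tree of each component and integrate its terminal vertices one after another. Each integration gives at most $Ct$ times the radius of the parent. The root retains a factor $\rho$, and $\int_0^{1/8}\rho^{-D}d\rho<\infty$. Hence $E\,X(t)^m\le C_mt^{2m}$. □

Let $f_J$, $J\ge3$, be the image formed by the leaves of classes at most $J$. It differs from $f$ only on smaller leaves of depth at most $T$, so that

$$\|f-f_J\|^2\le4\pi\sum_{j>J}n_j4^{-j}\le CZ\,2^{-(2-D)J}.\tag{2.2}$$

## 3. Linear approximation

The second-order structure of the model is classical. Let $u(h)$ be the rate of the leaves that contain $x$ but not $x+h$. Considering the chords of $\rho K$ parallel to $h$, we find for small $h$

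$$u(h)\asymp\int_0^{1/8}\min(\rho^2,\rho|h|)\,\rho^{-1-D}\,d\rho.$$

The first leaf that contains one of the two points misses the other with probability $2u/(m_0+u)$. Thus

$$E|f(x+h)-f(x)|^2=\frac{4\sigma^2u(h)}{m_0+u(h)}\asymp|h|^\alpha,\qquad\alpha=\min(1,2-D),\quad D\ne1.\tag{3.1}$$

Consequently, averaging $f$ on squares of side $s$ gives a mean square error at most $Cs^\alpha$.

Let $\varepsilon_{\rm lin}(N)$ be the least mean square error of a projection on a fixed space of dimension $N$. By stationarity, the trigonometric system is a Karhunen–Loève basis. We conclude that, for $D\neq1$,

$$\varepsilon_{\rm trig}(N)\le\varepsilon_{\rm lin}(N)\le CN^{-\alpha/2}.\tag{3.2}$$

In particular, a measured value $\alpha<1$ in (3.1) corresponds to $D=2-\alpha>1$.

## 4. Nonlinear approximation

We begin with the usual bidimensional Haar basis. Cohen, DeVore, Petrushev, and Xu (1999) proved the following. If $v$ has bounded variation on the unit square, its best $N$-term Haar approximation has $L^2$ error at most $CN^{-1/2}|v|_{BV}$, for $N\ge2$.

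**THEOREM 1.** *For $N\ge2$,*

$$\varepsilon_{\rm Haar}(N)\le C\begin{cases}N^{-1},&D<1,\\ N^{-1}(\log N)^2,&D=1,\\ N^{-(2-D)/D},&D>1.\end{cases}$$

*Proof.* A leaf of class $j$ has perimeter at most $2\pi2^{-j}$, and the jumps of $f_J$ are at most 2. Therefore $|f_J|_{BV}\le CZ\sum_{j\le J}2^{(D-1)j}$. From (2.2) and Lemma 1 we obtain

$$\varepsilon_{\rm Haar}(N)\le C2^{-(2-D)J}+\frac CN\Big(\sum_{3\le j\le J}2^{(D-1)j}\Big)^2.$$

It remains to choose $J$ with $2^{J\max(D,1)}\asymp N$. □

We now turn to lower bounds. Fix a frame $\Phi$. For a random function $v$ and $\delta>0$, define

$$[v]_\delta=\Big(E\sum_n\min\big(|\langle v,\varphi_n\rangle|^2,\delta^2\big)\Big)^{1/2}.$$

This quantity satisfies the triangle inequality. We also have $[v]_\delta^2\le\beta_+E\|v\|^2$, and $[\lambda v]_{\lambda\delta}=\lambda[v]_\delta$ for $\lambda>0$. If $d$ is a scalar variable independent of $v$, then $[dv]_\delta^2\ge E\min(d^2,1)\,[v]_\delta^2$. Finally,

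$$\varepsilon_\Phi(N)\ge[f]_\delta^2-N\delta^2.\tag{4.1}$$

For $r=2^{-j}$, let $L_r$ be a random set $z+\rho K$ of class $j$, with the law obtained by normalizing (2.1). The next lemma passes from one leaf to the whole image.

**LEMMA 2.** *For every $\eta>0$ there is $c_\eta>0$ such that*

$$\delta^2\ge r^{4-D}\quad\text{and}\quad[\mathbf 1_{L_r}]_\delta^2\ge\eta r^2\qquad\Longrightarrow\qquad[f]_\delta^2\ge c_\eta r^{2-D}.$$

*Proof.* Fix $\tau\in(0,1]$. The constants below do not depend on $\tau$. Let $L_i$ be the leaves of class $j$ and depth at most $\tau$, and let $V_i\subset L_i$ be their visible parts. Their mean number is $\lambda\asymp\tau r^{-D}$.

Replace their grey levels by independent copies. We obtain an image $f'$ with the same law as $f$, and

$$f-f'=\sum_id_i\mathbf 1_{V_i}.$$

The $d_i$ are independent, symmetric, identically distributed, and independent of the geometry. Set $v=\sum_id_i\mathbf 1_{L_i}$. A given point is covered by a leaf of depth at most $\tau$ with probability at most $m_0\tau$. The Mecke formula therefore gives

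$$E\|f-f'-v\|^2=2\sigma^2E\sum_i|L_i\setminus V_i|\le C\tau\lambda r^2.\tag{4.2}$$

Let $Y$ be a real symmetric compound Poisson variable with Lévy measure $\nu$. For $0\le s\le1$,

$$2E\min(Y^2,1)\ge E(1-\cos sY)=1-\exp\Big(-\int(1-\cos sy)\,\nu(dy)\Big).$$

Since $\int_0^1(1-\cos sy)\,ds\ge\frac17\min(y^2,1)$, a suitable choice of $s$ yields

$$E\min(Y^2,1)\ge c\min\Big(1,\int\min(y^2,1)\,\nu(dy)\Big).\tag{4.3}$$

We apply this to the real and imaginary parts of $\langle v,\varphi_n\rangle/\delta$. The center of $L_r$ is uniformly distributed, so Young's inequality gives

$$\lambda E|\langle\mathbf 1_{L_r},\varphi_n\rangle|^2\le C\lambda r^4\le C\delta^2.$$

The integral in (4.3) is thus bounded, and the outer minimum may be removed at the cost of a constant. Summing on $n$, we get

$$[v]_\delta^2\ge c\lambda[\mathbf 1_{L_r}]_\delta^2\ge c\eta\lambda r^2.$$

Together with (4.2), this gives

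$$2[f]_\delta\ge[f-f']_\delta\ge\big(\sqrt{c\eta}-\sqrt{C\tau}\big)\sqrt\lambda\,r.$$

We conclude by taking $\tau$ small in terms of $\eta$. □

Let $0\le a\le1$. We say that a frame is of *type* $a$ if each $\varphi_n$ has at most $CR_n^{1+a}$ nonzero Fourier coefficients, where $R_n$ is the least value of $1+|\xi|$ on its spectrum. The trigonometric system is of type 0. Band-limited curvelet and shearlet frames of the torus are of type $1/2$.

**THEOREM 2.** *Let $0<D<2$ and $N\ge1$. Every frame satisfies*

$$\varepsilon_\Phi(N)\ge cN^{-(2-D)/D}.\tag{4.4}$$

*Every frame of type $a$ satisfies*

$$\varepsilon_\Phi(N)\ge cN^{-(2-D)/b},\qquad b=\min(2,\,D+1-a).\tag{4.5}$$

*Proof.* Suppose that all the coefficients of $\mathbf 1_{L_r}$ are bounded by $C\delta$. The lower frame bound then gives $[\mathbf 1_{L_r}]_\delta^2\ge cr^2$. If moreover $\delta^2\ge r^{4-D}$, Lemma 2 and (4.1) give

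$$\varepsilon_\Phi(N)\ge cr^{2-D}-N\delta^2.\tag{4.6}$$

For an arbitrary frame we may take $\delta=r$. Choosing $r^{-D}$ comparable to a large multiple of $N$ proves (4.4).

For a frame of type $a$, we claim that

$$|\langle\mathbf 1_{L_r},\varphi_n\rangle|\le Cr^{(3-a)/2}.$$

If $R_n\le1/r$, this follows from $\|\varphi_n\|_\infty\le CR_n^{(1+a)/2}$. If $R_n>1/r$, it follows from the divergence theorem and the bound $\|\nabla\Delta^{-1}\varphi_n\|_\infty\le CR_n^{(a-1)/2}$.

We may thus take $\delta^2=\max(r^{3-a},r^{4-D})=r^{2-D+b}$ in (4.6). Choosing $r^{-b}$ comparable to a large multiple of $N$ proves (4.5). □

*Remarks.*

- For $D>1$, Theorems 1 and 2 and (3.2) give
$$\varepsilon_{\rm Haar}(N)\asymp N^{-(2-D)/D},\qquad\varepsilon_{\rm trig}(N)\asymp\varepsilon_{\rm lin}(N)\asymp N^{-(2-D)/2}.$$
- The constant in (4.4) depends on the frame only through $\beta_\pm$. For $D>1$, the Haar basis therefore remains optimal in order even against orthonormal bases that are allowed to depend on $N$.
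- The bound (4.4) is a stochastic form of the hypercube argument of Kashin (1985) and Donoho (1993).

## 5. Nonlinear approximation and data compression

Let $\Delta(B)$ be the infimum of $E\|f-\tilde f\|^2$ over all approximations $\tilde f$ that take at most $2^B$ values. This is the least distortion of a code with $B$ bits.

**THEOREM 3.** *For $0<D<2$ and all large $B$,*

$$\Delta(B)\ge c\,(B/\log B)^{-(2-D)/D}.\tag{5.1}$$

*For $D>1$, this order is attained by quantizing the largest Haar coefficients. For discs, it is attained by some code for every $D$.*

*Proof.* For the lower bound we compare the image with a sparse binary source; see Weidmann and Vetterli (2012) for such sources.

Let $r=2^{-j}$ be small, and divide the torus into $n=r^{-2}/16$ squares $I$ of side $4r$. Call a leaf *special* if it has class $j$, depth at most 1, and center $z$ in the middle square of side $2r$ of some $I$. It is then contained in $I$. Let $\Pi_0$ be the process of the other leaves, and let $f_0$ be their image.

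Let $Y_I$ be the indicator of the event that $I$ contains a special leaf. The $Y_I$ are independent of one another and of $\Pi_0$, with common mean $\vartheta\asymp r^{2-D}$. If $Y_I=0$, then $f=f_0$ on $I$.

Given that $I$ contains exactly one special leaf, the expected area of its visible part is at least $ce^{-m_0}r^2$. Its grey level is independent of everything else. Hence $\|f-f_0\|^2_{L^2(I)}$ has conditional mean at least $cr^2$. Since this variable is bounded by $Cr^2$, there is $\kappa\in(0,1)$ such that

$$P\big(\|f-f_0\|_{L^2(I)}^2\ge4\kappa r^2\big)\ge\kappa\vartheta.\tag{5.2}$$

Suppose that $E\|f-\tilde f\|^2\le\kappa^2r^2n\vartheta/2$. The expected number of squares with $\|f-\tilde f\|^2_{L^2(I)}\ge\kappa r^2$ is then at most $\kappa n\vartheta/2$. Let $\tilde Y_I$ be the indicator of the event $\|\tilde f-f_0\|^2_{L^2(I)}\ge\kappa r^2$. By (5.2) and the triangle inequality,

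$$\sum_IE(Y_I\tilde Y_I)\ge\kappa n\vartheta/2,\qquad\sum_IE\tilde Y_I\le2n\vartheta.$$

Write $\mathcal I$ for mutual information. The variational formula for relative entropy, with the test function $Y_I\tilde Y_I\log(1/\vartheta)$, gives

$$\mathcal I(Y_I;\tilde Y_I)\ge E(Y_I\tilde Y_I)\log(1/\vartheta)-E\tilde Y_I.$$

Using the independence of the $Y_I$ and $\Pi_0$, we obtain for small $r$

$$B\log2\ge\mathcal I\big((Y_I);\tilde f\mid\Pi_0\big)=\mathcal I\big((Y_I);(\tilde f,\Pi_0)\big)\ge\sum_I\mathcal I(Y_I;\tilde Y_I)\ge cr^{-D}\log(1/r).$$

This is impossible when $r^{-D}$ is comparable to a large multiple of $B/\log B$. For such an $r$ the distortion therefore exceeds $cr^{2-D}$, which is (5.1).

For the upper bounds, fix a large constant $s$, and take $N$ comparable to a small multiple of $B/\log B$.

Suppose that $D>1$. Keep the $N$ largest Haar coefficients among those of scale at least $N^{-s}$, and round them to precision $N^{-s}$. Their indices and values require $O(N\log N)$ bits. By Theorem 1 and section 3, the distortion is at most

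$$C\big(N^{-(2-D)/D}+N^{-s\alpha}+N^{1-2s}\big).$$

For discs, let $J$ be the largest index with $n_3+\dots+n_J\le N$, so that $2^{JD}\ge cN/Z$. List these leaves in order of depth, with centers, radii, and grey levels rounded to precision $N^{-s}$. By (2.2), the squared error is at most

$$CZ^{2/D}N^{-(2-D)/D}+CN^{1-s}.$$

If $n_3>N$, then $Z\ge cN$ and the same bound holds for $\tilde f=0$. Lemma 1 concludes the proof. □

## 6. Edges and small objects

From now on the leaves are discs and $D<1$. We shall see that no frame attains the exponent in (4.4).

The obstruction is an uncertainty principle in the spirit of Donoho and Stark (1989). The incoherence between points and curves was used by Donoho and Kutyniok (2013) to separate them with two given frames. Here we use it to constrain an arbitrary frame.

**LEMMA 3.** *Let $\psi,\psi'$ be independent real random functions with translation invariant laws. Set $S(\xi)=E|\hat\psi(\xi)|^2$ and $S'(\xi)=E|\hat\psi'(\xi)|^2$. Assume that, for some $R\ge1$,*

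$$E\|\psi\|^2,\ E\|\psi'\|^2\le C_0,\qquad S,S'\le C_0R^{-2},\qquad\sum_\xi S(\xi)S'(\xi)\ge C_0^{-1}R^{-2},$$

*and that $|\langle\psi,\psi'\rangle|\le C_0R^{-1/2}$ almost surely. Then there is $\eta>0$, depending only on $C_0$ and $\beta_\pm$, such that*

$$uu'\ge R^{-1/2}\quad\Longrightarrow\quad\max\big([\psi]_u^2,[\psi']_{u'}^2\big)\ge\eta.$$

*Proof.* For square integrable scalar variables $x=x(\psi)$ and $x'=x'(\psi')$, set

$$\mathcal B(x,x')=E\big(\langle\psi,\psi'\rangle\,x\overline{x'}\big)=\big\langle E(x\psi),E(x'\psi')\big\rangle.$$

The covariance operators of $\psi$ and $\psi'$ are the Fourier multipliers $S$ and $S'$. We thus have two estimates:

$$|\mathcal B(x,x')|\le C_0R^{-2}\big(E|x|^2\,E|x'|^2\big)^{1/2},\qquad|\mathcal B(x,x')|\le C_0R^{-1/2}E|x|\,E|x'|.\tag{6.1}$$

Take $x_n=\langle\varphi_n,\psi\rangle$ and $x_n'=\langle\varphi_n,\psi'\rangle$. Applying the lower frame bound to each exponential, we find

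$$\sum_n\mathcal B(x_n,x_n')=\sum_\xi S(\xi)S'(\xi)\sum_n|\hat\varphi_n(\xi)|^2\ge\beta_-C_0^{-1}R^{-2}.\tag{6.2}$$

Suppose that $[\psi]_u^2<\eta$ and $[\psi']_{u'}^2<\eta$. Write $x_n=y_n+z_n$ with $y_n=x_n\mathbf 1_{|x_n|>u}$, and split $x_n'$ in the same way at level $u'$. Then

$$\sum_nE|z_n|^2\le\eta,\qquad\sum_nP(|x_n|>u)\le\eta u^{-2},\qquad\sum_nE|x_n|^2\le\beta_+C_0,$$

and similarly for $\psi'$. By the first estimate in (6.1), the terms $\mathcal B(z_n,x'_n)$ and $\mathcal B(y_n,z_n')$ contribute at most $C\sqrt\eta\,R^{-2}$ to (6.2).

Since $E|x_n|^2\le\beta_+C_0R^{-2}$, we also have $E|y_n|\le CR^{-1}P(|x_n|>u)^{1/2}$. The second estimate in (6.1) then gives

$$\sum_n|\mathcal B(y_n,y_n')|\le CR^{-5/2}\frac{\eta}{uu'}\le C\eta R^{-2}.$$

For small $\eta$ this contradicts (6.2). □

We apply the lemma to three random functions. Let $R=1/r=2^j$ be large. The first is the normalized small leaf $\psi_0=R\,\mathbf 1_{L_r}$. The other two are

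$$\psi_i=R^{1/2}\big(\mathbf 1_{B(z,\rho+r)}-2\,\mathbf 1_{B(z,\rho)}+\mathbf 1_{B(z,\rho-r)}\big),\qquad i=1,2.$$

Here $z$ is uniform on the torus, and $\rho$ is uniform on $[1/40,2/40]$ for $i=1$ and on $[3/40,4/40]$ for $i=2$. All three functions have norm comparable to 1.

**LEMMA 4.** *For large $R$, any two of $\psi_0,\psi_1,\psi_2$, taken independent, satisfy the assumptions of Lemma 3 with a constant $C_0$ that does not depend on $R$.*

*Proof.* Clearly $|\hat\psi_0|\le C/R$ everywhere, and $|\hat\psi_0(\xi)|\ge c/R$ for $|\xi|\le R/8$.

For $i=1,2$, put $k=2\pi|\xi|$ and $G(s)=2\pi sJ_0(ks)$, where $J_0$ is the Bessel function. Then

$$|\hat\psi_i(\xi)|=R^{1/2}\Big|\int_0^r\big(G(\rho+s)-G(\rho-s)\big)\,ds\Big|.$$

On the relevant interval, $|G|\le C(1+k)^{-1/2}$ and $|G'|\le C(1+k)^{1/2}$. Using the first bound for $k\ge R$ and the second for $k<R$, we get $|\hat\psi_i|\le C/R$.

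For $R/16\le|\xi|\le R/8$, the expansion $J_0(x)=\sqrt{2/(\pi x)}\cos(x-\pi/4)+O(x^{-3/2})$ gives

$$|\hat\psi_i(\xi)|=4\Big(\frac{R\rho}{|\xi|}\Big)^{1/2}\frac{1-\cos kr}{k}\,|\sin(k\rho-\pi/4)|+O(R^{-2}).$$

Averaging the square in $\rho$, we find $E|\hat\psi_i(\xi)|^2\ge cR^{-2}$. All three spectral densities are therefore at least $cR^{-2}$ on a common set of $cR^2$ frequencies.

It remains to bound the inner products. For $i=1,2$ we have $|\langle\psi_0,\psi_i\rangle|\le\pi r^2R^{3/2}=\pi R^{-1/2}$.

If the annuli that support $\psi_1$ and $\psi_2$ meet, the distance $d$ between their centers is bounded below, because their radii are separated. On a circle of radius $s$ in the first annulus, the squared distance to the second center is $s^2+d^2-2sd\cos\theta$. Membership in the second annulus thus confines $\cos\theta$ to an interval of length $O(r)$, and hence $\theta$ to a set of measure $O(r^{1/2})$. The intersection has area $O(r^{3/2})$, so $|\langle\psi_1,\psi_2\rangle|\le CR^{-1/2}$. □

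The next lemma is the counterpart of Lemma 2 for edges.

**LEMMA 5.** *Let $i\in\{1,2\}$ and $R\ge128$. For every $\eta>0$ there is $c_\eta>0$ such that*

$$[\psi_i]_u^2\ge\eta\qquad\Longrightarrow\qquad[f]^2_{uR^{-1/2}}\ge c_\eta R^{-1}.$$

*Proof.* Fix $\tau\in(0,1]$. Let $\mathcal A$ be the set of leaves with radius in $[1/80,1/8]$ and depth at most $\tau$. Let $\Pi_0$ be the Poisson process restricted to the complement of $\mathcal A$. Independently of $\Pi_0$, take $z,\rho$ as in the definition of $\psi_i$, a uniform depth $t\in[0,\tau]$, and two independent grey levels $g,g'$.

For $e\in\{-1,0,1\}$, let $f_e$ be the image formed by $\Pi_0$ and the leaf $B(z,\rho+er)$, with depth $t$ and grey level $g$. Define $f'_e$ in the same way with $g'$.

The law of the added leaf has a bounded density with respect to the normalized intensity on $\mathcal A$. Moreover, the original process has exactly one leaf in $\mathcal A$ with positive probability. The law of each of the six images is therefore at most $C_\tau$ times the law of $f$, and

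$$[f_e]_\delta+[f_e']_\delta\le C_\tau[f]_\delta.$$

Let $U$ be the set of points not covered by a leaf of $\Pi_0$ of depth less than $t$. Then

$$(f_1-f_1')-2(f_0-f_0')+(f_{-1}-f_{-1}')=(g-g')R^{-1/2}\psi_i\mathbf 1_U.$$

Since $E\|\psi_i\mathbf 1_{U^c}\|^2\le m_0\tau E\|\psi_i\|^2$, we obtain with $\delta=uR^{-1/2}$

$$C_\tau[f]_\delta\ge cR^{-1/2}[\psi_i\mathbf 1_U]_u\ge cR^{-1/2}\big(\sqrt\eta-C\sqrt\tau\big).$$

We conclude by taking $\tau$ small. □

**THEOREM 4.** *Let the leaves be discs and let $0<D<1$. For every frame and every $N\ge1$,*

$$\varepsilon_\Phi(N)\ge cN^{-2}.\tag{6.3}$$

*Moreover, at least one of the two integers $n=N$ and $n=\lfloor N^{2-D}\rfloor$ satisfies*

$$\varepsilon_\Phi(n)\ge cn^{-(3-D)/(1+D)}.\tag{6.4}$$

*In particular, the exponent of $\Phi$ is at most $\gamma(D)$.*

*Proof.* Apply Lemma 3 to $\psi_1,\psi_2$ with $u=u'=R^{-1/4}$. Lemma 5 and (4.1) give

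$$\varepsilon_\Phi(N)\ge cR^{-1}-NR^{-3/2}.$$

Taking $R^{1/2}$ comparable to a large multiple of $N$ proves (6.3).

Now set $a=(1+D)/(3-D)$, so that $3-a=(2-D)(1+a)$. Take $R^a$ comparable to a large multiple of $N$. Apply Lemma 3 to $\psi_1,\psi_0$ with $u=R^{-a/2}$ and $u'=R^{-(1-a)/2}$. Two situations are possible.

- If $[\psi_1]_u^2\ge\eta$, then Lemma 5 gives
$$\varepsilon_\Phi(N)\ge R^{-1}(c-NR^{-a})\ge cN^{-1/a}.$$
- If $[\psi_0]_{u'}^2\ge\eta$, then Lemma 2 applies with $\delta^2=r^{3-a}\ge r^{4-D}$. For $n=\lfloor N^{2-D}\rfloor$ it gives
$$\varepsilon_\Phi(n)\ge R^{-(2-D)}\big(c-nR^{-a(2-D)}\big)\ge cn^{-1/a}.$$

This proves (6.4). □

## 7. Optimal bases

The proof of Theorem 4 indicates which anisotropy to use. In this section we set

$$a=\frac1{\gamma(D)}=\max\Big(\frac12,\frac{1+D}{3-D}\Big),\qquad p=\frac{2a}{1+a}\in[2/3,1).$$

**THEOREM 5.** *Let the leaves be discs and let $0<D<1$. There is a real orthonormal basis of $L^2(\mathbb T^2)$, depending only on $D$, such that for $N\ge2$*

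$$\varepsilon(N)\le CN^{-\gamma(D)}\quad\text{if }D\ne1/3,\qquad\varepsilon(N)\le CN^{-2}(\log N)^3\quad\text{if }D=1/3.$$

We first build a tight frame of wave packets of width $R^{-1}$ and length $R^{-a}$. It is a periodic variant of the anisotropic systems cited in the introduction. We then turn it into a basis and estimate the coefficients of a circular arc.

For $j\ge0$, put $R=2^j$ and $M=2^{\lfloor aj\rfloor}$. The matrices of *scale* $R$ are

$$A=\begin{pmatrix}R&0\\ \nu M&M\end{pmatrix},\qquad\nu\in\mathbb Z,\quad|\nu|\le R/M,$$

and those obtained by exchanging the two rows. We denote the first column of $A$ by $\omega$.

Let $w\ge0$ be smooth and even, supported in $\{1/2\le|\zeta_1|\le3,\ |\zeta_2|\le2\}$, and equal to 1 on $\{1\le|\zeta_1|\le2,\ |\zeta_2|\le1\}$. If $R\le|\xi|_\infty<2R$, choosing the nearest direction $\omega$ gives a matrix of scale $R$ with $w(A^{-1}\xi)=1$. Let $w_0$ be smooth, even, positive for $|\xi|_\infty<1$, and zero elsewhere. Define

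$$W_A(\xi)=w(A^{-1}\xi)\Big(w_0(\xi)^2+\sum_{A'}w(A'^{-1}\xi)^2\Big)^{-1/2}.$$

Then $\sum_AW_A^2=1$ on $\mathbb Z^2\setminus\{0\}$.

If the supports of $W_A$ and $W_{A'}$ meet, then $R\asymp R'$ and $\omega'=s\omega+O(M)$ with $|s|\asymp1$. Hence $\|A^{-1}A'\|\le C$. The directions in each of the two families of a given scale are separated by $cM/R$, so each $A$ has a bounded number of such neighbors. It follows that the functions $W_A(A\,\cdot)$ have uniformly bounded derivatives of each order.

For $k\in\mathbb Z^2/8A^T\mathbb Z^2$, put $x_k=(8A^T)^{-1}k$ and

$$\varphi_{A,k}(x)=\frac1{8\sqrt{RM}}\sum_{\xi\in\mathbb Z^2}W_A(\xi)\,e^{2\pi i\xi\cdot(x-x_k)}.$$

The integer points in the support of $W_A$ are distinct modulo $8A\mathbb Z^2$. By the finite Parseval identity, these real functions, together with the constant 1, form a frame with $\beta_\pm=1$. We denote it by $\{\varphi_\lambda\}_{\lambda\in\Lambda}$.

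By Poisson summation, $\varphi_{A,k}$ is the periodization of $\sqrt{RM}\,\Psi_A(A^Tx-k/8)$, where the $\Psi_A$ lie in a bounded set of the Schwartz class. The same computation applied to $W_AW_{A'}$, together with the bound on the number of neighbors, gives

$$\sup_\lambda\sum_{\lambda'}|\langle\varphi_\lambda,\varphi_{\lambda'}\rangle|^q<\infty,\qquad0<q\le1.\tag{7.1}$$

Here and below, periodization does not increase a sum of $q$th powers, since $q\le1$.

The next lemma adapts the decomposition method of Pełczyński (1960).

**LEMMA 6.** *There is a real orthonormal basis $\{e_n\}$ such that the linear map*

$$(c_\lambda)_\lambda\mapsto\Big(\sum_\lambda c_\lambda\langle\varphi_\lambda,e_n\rangle\Big)_n$$

*is bounded on $\ell^q$ for every $0<q\le1$. It sends the frame coefficients of a function to its coordinates in the basis.*

*Proof.* Take the elements of the first family with $\nu=0$, $k=0$, and $j$ a multiple of 4. They have disjoint spectra, and their norms are bounded below. Normalize them and index them as $v_{i,\lambda}$, with $i\ge1$ and $\lambda\in\Lambda$.

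Let $S_i:\ell^2(\Lambda)\to L^2$ be the isometry that sends the unit vector of index $\lambda$ to $v_{i,\lambda}$. Let $H=I-\sum_iS_iS_i^*$, and let $Fv=(\langle v,\varphi_\lambda\rangle)_\lambda$. Since $F$ is an isometry, $P=FHF^*$ is the orthogonal projection onto the range of $FH$. Define

$$Uv=\big(FHv+(I-P)S_1^*v,\ \ PS_1^*v+(I-P)S_2^*v,\ \ PS_2^*v+(I-P)S_3^*v,\ \dots\big).$$

This is an isometry from $L^2$ into $\bigoplus_{i\ge1}\ell^2(\Lambda)$. It is onto: to obtain $(y_i)$, take $FHv=Py_1$ and $S_i^*v=(I-P)y_i+Py_{i+1}$. Let $\{e_n\}$ be the inverse image of the standard basis.

By (7.1), $\sum_i\|S_i^*\varphi_\lambda\|_q^q$ is bounded uniformly in $\lambda$. So is the $\ell^q$ norm of

$$FH\varphi_\lambda=F\varphi_\lambda-\sum_{i,\lambda'}\langle\varphi_\lambda,v_{i,\lambda'}\rangle\,Fv_{i,\lambda'}.$$

These vectors are the columns of $P$, which is therefore bounded on $\ell^q$. Hence $\sup_\lambda\|U\varphi_\lambda\|_q<\infty$, which proves the first assertion. The second follows from $v=\sum_\lambda\langle v,\varphi_\lambda\rangle\varphi_\lambda$. □

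Let $\Gamma$ be an arc of a circle of radius $\rho\in(r/2,r]$, with unit normal $\mathbf n$. The dyadic numbers $r$ and $R$ are now unrelated. For nonconstant $\varphi_\lambda$, set

$$c_\lambda(\Gamma)=\int_\Gamma\mathbf n\cdot\nabla\Delta^{-1}\varphi_\lambda\,ds.$$

**LEMMA 7.** *For $0<q\le1$, uniformly in the arc,*

$$\sum_{\lambda\text{ of scale }R}|c_\lambda(\Gamma)|^q\le C_q\,m\,\kappa^q,$$

*where*

$$m=\frac RM+rM,\qquad\kappa=\sqrt{\frac MR}\,\min\Big(r,\sqrt{\frac rR},\frac1M\Big).$$

*Proof.* Fix $A$. Each component of $\nabla\Delta^{-1}\varphi_{A,k}$ is the periodization of $\sqrt{M/R}\,\Psi(A^Tx-k/8)$. Here $\Psi$ lies in a bounded set of the Schwartz class, and its spectrum lies in the support of $w$.

Lift $\Gamma$ to the plane, parametrize it by arclength, and write $A^Tx(s)=(t(s),y(s))$. We have to estimate $\sum_{k\in\mathbb Z^2}|I_k|^q$, where

$$I_k=\int b(s)\,\Psi\big(A^Tx(s)-k/8\big)\,ds$$

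and $b$ is a component of $\mathbf n$.

Suppose that a subarc has length at most $l$ and that its image under $A^T$ has length at most $v$. Cut it into at most $1+v$ pieces whose images have length at most 1. The decay of $\Psi$ and Hölder's inequality then give

$$\sum_k\Big(\int_{\rm subarc}|\Psi(A^Tx-k/8)|\,ds\Big)^q\le C(1+v)^{1-q}\,l^q.\tag{7.2}$$

If $rR\le1$, we apply this to the whole arc and find $\sum_k|I_k|^q\le Cr^q$.

Suppose now that $rR>1$. The function $\theta(s)=|t'(s)|/|\omega|$ has the form $|\sin(s/\rho+s_0)|$. Set

$$\theta_0=\max\big((rR)^{-1/2},M/R\big),\qquad l=r\theta_0,\qquad v=rR\theta_0^2=\max(1,rM^2/R).$$

The set $\{\theta\le2^i\theta_0\}$ consists of at most three subarcs. Their lengths are at most $C2^il$, and their images have lengths at most $C4^iv$. By (7.2), the part $\{\theta\le\theta_0\}$ contributes at most $Cv(l/v)^q$.

On the remaining subarcs we integrate by parts. Say that an amplitude $b$ has *order* $n$ if

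$$|b^{(h)}|\le C_h\,(\theta_0/\theta)^n\,(r\theta)^{-h}\qquad\text{for all }h\ge0.$$

The components of $\mathbf n$ have order 0. Since the spectrum of $\Psi$ avoids $\zeta_1=0$, we can write $\Psi=\partial_t\Psi_1$ with $\Psi_1$ of the same kind. Along the curve,

$$\int b\,\Psi\,ds=\Big[\frac b{t'}\Psi_1\Big]-\int\Big(\frac b{t'}\Big)'\Psi_1\,ds-\int\frac{by'}{t'}\,\partial_y\Psi_1\,ds.$$

Both $1/(rR\theta^2)$ and $M/(R\theta)$ are at most $\theta_0/\theta$. The two new amplitudes therefore have order one higher than $b$. At an endpoint we have $|b/t'|\le C/(R\theta_0)=Cl/v$, so the boundary terms contribute at most $C(l/v)^q$ after summation on $k$.

Repeat this $n$ times, with $nq>2$. Split the remaining integrals according to $2^{i-1}\theta_0<\theta\le2^i\theta_0$, and apply (7.2). They contribute at most

$$C\sum_{i\ge1}2^{-inq}(4^iv)^{1-q}(2^il)^q\le Cv(l/v)^q.$$

Thus $\sum_k|I_k|^q\le Cv(l/v)^q$, where $l/v=\min(\sqrt{r/R},1/M)$. There are $O(R/M)$ matrices of scale $R$, and $vR/M\asymp m$. The lemma follows. □

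*Proof of Theorem 5.* We use the basis of Lemma 6. For a sequence $x$ and $0<\delta\le1$, set

$$\mathcal N_\delta(x)=\sum_n\min(|x_n|/\delta,1).$$

This quantity is subadditive in $x$, and it bounds the number of entries of modulus at least $\delta$.

Consider the finitely many circles of classes at most $J$ and depth at most $T$, and cut them at their intersection points. Across each resulting arc, the jump of $f_J$ is a constant of modulus at most 2. The number of arcs with radius in $(r/2,r]$ is at most $(Z+4X)r^{-D}$.

By the divergence theorem, the frame coefficients of $f_J$, apart from its mean, are the sum over these arcs of $c_\lambda(\Gamma)$ times the signed jump. We apply Lemmas 6 and 7, with $q=1$ and $q=1/2$, to each arc and each scale. Such a block contributes to $\mathcal N_\delta$ at most

$$Cm\min\big(\kappa/\delta,(\kappa/\delta)^{1/2}\big)=C\delta^{-p}\,m\kappa^p\,\chi(\kappa/\delta),\qquad\chi(x)=\min(x^{1-p},x^{1/2-p}).$$

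The mean contributes at most $C\delta^{-p}$. Letting $J\to\infty$ and using Fatou's lemma, we obtain

$$\mathcal N_\delta\big((\langle f,e_n\rangle)_n\big)\le C(1+Z+X)\,\delta^{-p}\,(1+\Sigma),\qquad\Sigma=\sum_{r,R}r^{-D}m\kappa^p\chi(\kappa/\delta).\tag{7.3}$$

Set $D'=(3a-1)/(1+a)=\max(D,1/3)$. Since $M\asymp R^a$, we have the following values, up to constants.

| Region | $\kappa$ | $r^{-D}m\kappa^p$ |
|---|---|---|
| $r\le1/R$ | $r^{(3-a)/2}(rR)^{(a-1)/2}$ | $r^{D'-D}(rR)^{(1-a)/(1+a)}$ |
| $1/R<r\le R^{1-2a}$ | $r^{(3-a)/2}(rR)^{a/2-1}$ | $r^{D'-D}(rR)^{-(2a-1)/(1+a)}$ |
| $r>R^{1-2a}$ | $R^{-(1+a)/2}$ | $r^{1-D}$ |

Because $1/2<p<1$, the sum of $\chi$ along a geometric progression of fixed ratio is bounded independently of its first term.

In the third region, we sum first on $R$ and then on $r$. The result is bounded since $D<1$. In the first two regions, there are three cases.

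- If $D>1/3$, then $D'=D$ and $a>1/2$. We sum first on $r$ with $rR$ fixed. The remaining series in $rR$ is geometric in both regions.
- If $D<1/3$, we sum first on $R$. The remaining series $\sum_rr^{D'-D}$ converges.
- If $D=1/3$, the sum on $R$ is bounded for each $r$. For $r<\delta$ it is at most $C(r/\delta)^{1-p}$, since $\kappa\le rR^{-1/4}$. The total is at most $C\log(2/\delta)$.

For $D\ne1/3$, (7.3) thus shows that the $n$th largest coordinate of $f$ is at most $C(1+Z+X)^{1/p}n^{-1/p}$. Summing the squares for $n>N$ and using Lemma 1, we get

$$\varepsilon(N)\le CN^{1-2/p}=CN^{-1/a}=CN^{-\gamma(D)}.$$

For $D=1/3$ we have $p=2/3$, and the bound on the $n$th coordinate acquires a factor $(\log(n+1))^{3/2}$. This gives the second estimate. □

Formula (1.2) now follows from Theorems 1 and 2 for $D\ge1$, and from Theorems 4 and 5 for $D<1$.

*Remarks.*

- The same proof gives the same bounds for thresholding in the tight frame $\{\varphi_\lambda\}$. This frame is the natural object for computations, since the functions $e_n$ mix distant scales.
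- For $1/3<D<1$, neither the Haar basis nor a frame of type $1/2$ is optimal. By (4.5), such a frame has exponent at most $(2-D)/(D+1/2)<\gamma(D)$. As for the Haar basis, the support of $\psi_1$ meets a square of side $s$ in an area $O(s/R)$, so all Haar coefficients of $\psi_1$ are $O(R^{-1/2})$. Lemma 5 with $u=R^{-1/2}$ and (4.1) then give $\varepsilon_{\rm Haar}(N)\ge c/N$.

## 8. Application to images

When $\alpha<1$, the parameter $D=2-\alpha$ can be read from the second-order statistics (3.1). The value $\alpha\approx0.5$ reported by Cohen and d'Ales (1997) corresponds to $D\approx3/2$. For $D=3/2$, our results give the following exponents.

| Method | Exponent |
|---|---|
| Best linear approximation | $1/4$ |
| Nonlinear Fourier approximation | $1/4$ |
| Band-limited curvelets or shearlets (coefficient tail) | at most $1/4$ |
| Nonlinear Haar approximation | $1/3$ |
| Any orthonormal basis | at most $1/3$ |

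The model thus reproduces three features of their experiments. The linear exponent in two dimensions is $\alpha/2$. Selecting the largest Fourier coefficients does not improve it. Selecting the largest wavelet coefficients does, even though $\alpha<1$.

This agreement is only qualitative. Our results are asymptotic, the difference of slopes that they measured on rows is smaller in proportion than the one in this table, and we have made no new experiments.

Within the model, the choice of a basis is governed by the total length of the contours. When $D>1$ this length is infinite, small objects dominate the error, and wavelets are optimal in order among all bases and all codes. For discs, directional bases improve the exponent exactly when $D<1$, and the exponent 2 of the curvelet theory is reached exactly when $D\le1/3$.
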